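# Rule Extraction from Large-Margin Linear Classifiers at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast the error of $t$ axis-parallel rules extracted from a linear support vector machine can decrease, in the worst case over all dimensions and data sets. For data in the Euclidean unit ball separated with margin $\rho\le 1/4$, the optimal error of overlapping rules is $t^{-\eta}$ up to logarithmic factors, where $\eta=2\rho\sqrt{1+4\rho^2}+4\rho^2$. At any fixed coverage, a greedy covering algorithm attains the optimal worst-case false positive rate within a constant factor. For rules that partition the space, the optimal exponent is only $(c+o(1))\rho^2$ as $\rho\to0$, with an explicit $c\approx0.49$. Both results have counterparts for 1-norm machines. Overlapping rules also achieve an exponent linear in the normalized margin for every fixed polynomial kernel, for every fixed Gaussian kernel on the sphere and, up to logarithmic factors, for norm-bounded neural networks of fixed depth with monotone Lipschitz activations.

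**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Rule extraction, margin, sequential covering, minimax rates.

## 1. INTRODUCTION

Rule extraction replaces a trained classifier by if-then rules that a person can inspect [2, 14]. Fung, Sandilya and Rao [6] gave an algorithm that converts a linear support vector machine (SVM) with $n$ features into non-overlapping rules. They proved that $t$ rules leave at most a fraction $(1-n!/n^n)^{\log_n t-1}$ of the volume uncovered. This is a power of $t$ whose exponent is exponentially small in $n$. They also suggested that overlapping rules might have an advantage.

We ask for the best rate that any method can guarantee on the data, and for the size of that advantage. We allow a small rate of false positives and measure the error on points with normalized margin at least $\rho\le1/4$. Our answers depend neither on $n$ nor on the distribution of those points.

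- **Overlapping rules.** The optimal worst-case exponent is exactly the number $\eta$ in equation (1). It is about $2\rho$ for the standard SVM and about $e\rho$ for the 1-norm SVM. A polynomial-time separate-and-conquer algorithm [7] attains it.
- **Non-overlapping rules.** The optimal exponent has order $\rho^2$ as $\rho\to0$, and for partitions we find its leading constant. Forbidding overlap therefore raises the worst-case number of rules to a power of order $1/\rho$.
- **Nonlinear classifiers.** For a fixed dot-product kernel satisfying a moment condition, $(1/\varepsilon)^{O(1/\rho)}$ overlapping rules achieve error $\varepsilon$. The same holds for fixed-depth norm-bounded networks with monotone Lipschitz activations, with a power of $\ln(1/\rho)$ in the exponent.

The closest earlier result on rule extraction is by Moshkovitz, Yang and Chaudhuri [13]. Using the boosting analysis of Kearns and Mansour [11], they obtain decision trees of size $(1/\varepsilon)^{O(1/\rho^2)}$ for 1-norm margins. Bressan et al. [3] give a general theory of such approximations. In circuit complexity, the coin problem with bias $\rho$ and constant error has depth-two size $\exp(\Theta(1/\rho))$ [15, 1, 5]; see also [12]. The random construction used there adapts to 1-norm margins, so in that case the *order* of our exponent is implicit in earlier work. These results do not cover Euclidean margins, since changing norms can lose a factor $\sqrt n$. To our knowledge the exact exponents, the optimality of greedy covering, the Euclidean constant for partitions and the nonlinear bounds are new.

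Section 2 explains the error measure, and Section 3 defines the problem. Section 4 presents two algorithms, whose convergence is analyzed in Section 5. Section 6 proves the lower bounds, and Section 7 treats nonlinear classifiers. Section 8 tabulates the exponents, and Section 9 concludes.

Our notation is as follows. A *rule*, or *box*, is a product of $n$ intervals, possibly unbounded. We write
$$h(u)=-u\ln u-(1-u)\ln(1-u),\qquad \psi(u)=\sqrt{u(1-u)h(u)}.$$
A function $\phi:[0,1]\to[0,\infty)$ is *admissible* if it is absolutely continuous, vanishes at $0$ and $1$, and has a square-integrable derivative. For such $\phi$ put
$$N_2(\phi)=\Big(\int_0^1\phi'(u)^2\,du\Big)^{1/2},\qquad N_\infty(\phi)=2\max\phi .$$
The function $\psi$ is symmetric about $1/2$. It is concave, being a geometric mean of concave functions. It is admissible because $0\le\psi'(u)\le\psi(u)/u\le\sqrt{\ln(e/u)}$ on $(0,1/2]$.

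## 2. RELEVANCE OF THE ERROR MEASURE

A user of diagnostic rules needs to know how many positive cases they cover and how many negative cases they flag. In [6] the second number is zero, because each rule must lie inside the positive halfspace.

That requirement excludes any dimension-free guarantee. Let the features be independent signs, each equal to $1$ with probability $3/4$, and consider the halfspace $\frac1n\sum_i x_i>0$. For large $n$, almost all points have margin close to $1/2$. A box inside the halfspace that contains any such point must fix more than $n/2$ features to $1$. It thus has mass at most $(3/4)^{n/2}$, and exponentially many rules are needed. We therefore study the tradeoff between coverage, false positives and the number of rules.

## 3. HYPERPLANE CLASSIFIERS AND THEIR MARGIN

Let $(p,q)=(2,2)$ for the standard SVM and $(p,q)=(\infty,1)$ for the 1-norm SVM used in [6]. Throughout, $0<\rho\le1/4$.

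A *$\rho$-instance* consists of a vector $w\in R^n$ with $\|w\|_q\le1$, a threshold $\gamma$, and finitely supported probability distributions $P,Q$ on $\{\|x\|_p\le1\}$ such that
$$w^Tx\ge\gamma+\rho\ \text{ on the support of }P,\qquad w^Tx\le\gamma-\rho\ \text{ on the support of }Q .$$
An SVM with normal $w$, trained on data in a ball of radius $R$, rescales to such an instance for any $\rho\le1/(R\|w\|_q)$. Points strictly between its two bounding planes are outside our guarantees.

A union $U$ of rules has *coverage* $P(U)$, *false positive rate* $Q(U)$ and *error* $1-P(U)+Q(U)$. We consider the smallest achievable error, and take its supremum over $\rho$-instances of all dimensions. We call the result

- $E_{\rm ov}(t)$ if $U$ is a union of at most $t$ boxes;
- $E_{\rm dis}(t)$ if these boxes must be disjoint;
- $E_{\rm par}(t)$ if $U$ is a union of cells of a partition of $R^n$ into at most $t$ boxes.

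The last case includes decision trees with $t$ leaves, and $E_{\rm ov}\le E_{\rm dis}\le E_{\rm par}$.

Define $\eta=\eta_p(\rho)>0$ by $N_p(u-u^{1+\eta})=2\rho$. Explicitly,
$$\frac{\eta}{\sqrt{1+2\eta}}=2\rho\quad(p=2),\qquad\qquad \frac{\eta}{(1+\eta)^{1+1/\eta}}=\rho\quad(p=\infty).\tag{1}$$
In both cases $\eta\le4\rho\le1$. For $p=2$ we have $\eta=2\rho\sqrt{1+4\rho^2}+4\rho^2<4\rho$. For $p=\infty$, use $\max(u-u^2)=1/4$ and $u-u^{1+\eta}\ge\eta(u-u^2)$ for $\eta\le1$.

Finally, put
$$c_p=\frac1{2N_p(\psi)^2}.$$
Then $c_\infty=1/(2\ln2)$, and numerical integration gives $c_2\approx0.49$.

## 4. RULE EXTRACTION FROM HYPERPLANE CLASSIFIERS

Let $s_i\in\{-1,1\}$ satisfy $s_iw_i=|w_i|$. A *condition* is a set $C=\{s_ix_i>\theta\}$. If a box $B$ has positive mass under both distributions, conditioning on $B$ gives another $\rho$-instance. For the box and condition under consideration we write
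$$a=P(C\mid B),\qquad b=Q(C\mid B),\qquad m=(a+b)/2 .$$

### 4.1 Criterion for Overlapping Rules

Given a minimum coverage $\tau$ and the distribution $\tilde P$ of the positive points not yet covered, we seek to decrease
$$\operatorname{score}(B)=\frac{Q(B)}{\tilde P(B)^{1+\eta}+\tau^\eta\tilde P(B)}.$$

**Algorithm 4.1. CoverRules$(t,\beta)$.**

1. Set $L=1+\ln(1/\beta)$, $\tau=L/t$ and $U=\emptyset$. If $\tau>1$, return the single rule $R^n$.
2. If $P(U)\ge1-\beta$, return $U$. Otherwise let $\tilde P$ be $P$ conditioned on the complement of $U$, and set $B=R^n$.
3. While some condition $C$ has $\tilde P(B\cap C)\ge\tau$ and $\operatorname{score}(B\cap C)<\operatorname{score}(B)$, replace $B$ by $B\cap C$.
4. Add the rule $B$ to $U$ and go to step 2.

Each replacement in step 3 removes a data point from $B$, and each rule covers a new point. The number of arithmetic operations is therefore polynomial in $n$ and the number of points.

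### 4.2 Criterion for Non-Overlapping Rules

Fix $0<\eta_0<c_p\rho^2$, and choose $\zeta>0$ with $\sqrt{8\eta_0}\,N_p(\psi)+2\sqrt\zeta<2\rho$. As in [11, 17], we measure impurity by $Z(B)=\sqrt{P(B)Q(B)}$.

**Algorithm 4.2. SplitRules$(\delta)$.**

1. Start with the single box $R^n$.
2. While a box has $Z(B)>\delta$, split it by a condition satisfying $a-b>\sqrt{8\eta_0}\,\psi(m)+\zeta$.
3. Label a final box positive when $P(B)\ge Q(B)$.

## 5. ALGORITHM CONVERGENCE PROPERTIES

For $p=2$, the first lemma adapts the Cauchy–Schwarz argument that Gumbel [8] and Hartley and David [9] used to bound expected extremes.

**Lemma 1.** For admissible $\phi$ and any finitely supported distribution $M$ on the unit $p$-ball,
$$\sum_i|w_i|\int_{-\infty}^{\infty}\phi\big(M(s_ix_i>\theta)\big)\,d\theta\le N_p(\phi).$$

*Proof.* For $p=\infty$ the integrand vanishes outside $[-1,1]$, which gives the bound. For $p=2$, let $y_1>\dots>y_k$ be the values of $s_ix_i$. Put $u_0=0$ and $u_j=M(s_ix_i\ge y_j)$. The $i$-th integral equals
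$$\sum_{j<k}\phi(u_j)(y_j-y_{j+1})=\sum_{j\le k}y_j\int_{u_{j-1}}^{u_j}\phi'\ \le\ (E_Mx_i^2)^{1/2}N_2(\phi).$$
A second application of Cauchy–Schwarz gives $\sum_i|w_i|(E_Mx_i^2)^{1/2}\le1$. ∎

On the other hand, a difference of means is the integral of the difference of tail probabilities. Regarding $a$ and $b$ as functions of $(i,\theta)$, every $\rho$-instance therefore satisfies
$$2\rho\le E_P\,w^Tx-E_Q\,w^Tx=\sum_i|w_i|\int(a-b)\,d\theta.\tag{2}$$

**Lemma 2.** Let $\phi$ be admissible and $\zeta>0$, with $N_p(\phi)+2\sqrt\zeta<2\rho$. Every $\rho$-instance has a condition with $a-b>\phi(a)+\zeta$, and a condition with $a-b>\phi(m)+\zeta$.

*Proof.* Let $\chi(u)=\min(\zeta,2u,2-2u)$, so that $N_p(\chi)\le2\sqrt\zeta$. We always have $a-b\le\min(2m,2-2m)$. If the first assertion fails, then $a-b\le\phi(a)+\chi(m)$ for every condition. Lemma 1, applied to $P$ and to $(P+Q)/2$, then contradicts (2). The second assertion is proved in the same way. ∎

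In particular, the split required by Algorithm 4.2 always exists. The next lemma shows that Algorithm 4.1 has no bad local minima.

**Lemma 3.** Every rule added in step 4 of Algorithm 4.1 satisfies $\tilde P(B)\ge\tau$ and $Q(B)\le33\,\tau^\eta\tilde P(B)$.

*Proof.* The first inequality holds by construction. For the second we may assume $Q(B)>0$. Put $v=\tau/\tilde P(B)\le1$, and consider the instance obtained by conditioning $\tilde P$ and $Q$ on $B$.

Since step 3 has stopped, every condition with $a\ge v$ satisfies
$$b\ge\frac{a^{1+\eta}+v^\eta a}{1+v^\eta},\qquad\text{that is,}\qquad(1+v^\eta)(a-b)\le a-a^{1+\eta}.$$
Every condition with $a<v$ satisfies
$$(1+v^\eta)(a-b)\le(1+v^\eta)a\le a-a^{1+\eta}+2v^\eta a.$$

Suppose $v\le1/2$, and let $\chi(u)=\min\{u,\ v(1-u)/(1-v)\}$. Then $N_2(\chi)=\sqrt{v/(1-v)}$ and $N_\infty(\chi)=2v$, and both are at most $\sqrt{2v}$. All conditions satisfy
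$$(1+v^\eta)(a-b)\le a-a^{1+\eta}+2v^\eta\chi(a).$$
By (2), Lemma 1 and the definition of $\eta$,
$$2\rho(1+v^\eta)\le2\rho+2v^\eta\sqrt{2v}.$$
Hence $v\ge\rho^2/2$. This also holds when $v>1/2$, so in all cases $\tilde P(B)\le2\tau/\rho^2$.

The score starts below $1$ and only decreases. Therefore
$$\frac{Q(B)}{\tilde P(B)}\le\tilde P(B)^\eta+\tau^\eta\le\big((2/\rho^2)^{4\rho}+1\big)\tau^\eta .$$
The function $(2/\rho^2)^{4\rho}$ increases on $(0,1/4]$ and equals $32$ at $1/4$. ∎

**Lemma 4.** Let $\alpha=1/(1+\eta_0)$. If $a-b>\sqrt{8\eta_0}\,\psi(m)$, then
$$(ab)^{\alpha/2}+\big((1-a)(1-b)\big)^{\alpha/2}\le1 .$$

*Proof.* Put $d=(a-b)/2$ and $\bar m=1-m$, and assume by symmetry that $m\le\bar m$. By concavity,
$$(ab)^{\alpha/2}=(m^2-d^2)^{\alpha/2}\le m^\alpha-\tfrac\alpha2d^2m^{\alpha-2},$$
and the second term obeys the same bound with $\bar m$. We also have $\frac\alpha2d^2\ge(1-\alpha)\psi(m)^2$, and $u^\alpha-u\le(1-\alpha)u^\alpha\ln(1/u)$ on $(0,1]$. It thus suffices to prove
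$$\frac{m^{\alpha-2}A+\bar m^{\alpha-2}\bar A}{m^{\alpha-2}+\bar m^{\alpha-2}}\le\psi(m)^2=\bar mA+m\bar A,$$
where $A=m^2\ln(1/m)$ and $\bar A=\bar m^2\ln(1/\bar m)$. Both sides are weighted averages of $A$ and $\bar A$, and the left side gives at least as much weight to $A$. Finally $A\le\bar A$, because $u\ln(1/u)/(1-u)$ is increasing. ∎

**Theorem 1.** Let $p\in\{2,\infty\}$ and $0<\rho\le1/4$.

(a) For every $\rho$-instance, $t\ge1$ and $\beta\in(0,1)$, Algorithm 4.1 returns at most $t$ rules with
$$P(U)\ge1-\beta,\qquad Q(U)\le33\,\big(1+\ln(1/\beta)\big)^{1+\eta}\,t^{-\eta}.$$
In particular, $E_{\rm ov}(t)\le34(1+\ln t)^2\,t^{-\eta}$.

(b) $E_{\rm par}(t)\le t^{-c_p\rho^2+o(1)}$ as $t\to\infty$, and decision trees attain this bound.

*Proof.* (a) If $\tau>1$, the bound on $Q(U)$ exceeds $1$. Otherwise let $u_1,\dots,u_k\ge\tau$ be the values of $\tilde P(B)$ for the successive rules. Before the last rule, the uncovered mass is $\prod_{j<k}(1-u_j)>\beta$. Hence $\sum_{j\le k}u_j\le L$, and so $k\le L/\tau=t$. Lemma 3 gives $Q(U)\le33\tau^\eta L$, as claimed. The last assertion is trivial for $t=1$, and otherwise follows with $\beta=1/t$.

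(b) Run Algorithm 4.2. By Lemma 4, the sum of $Z(B)^\alpha$ over any family of disjoint nodes of the tree is at most $1$. Each level thus has at most $\delta^{-\alpha}$ internal nodes.

Since $a-b>\zeta$, we have $\zeta/2\le m\le1-\zeta/2$. So $Z$ is multiplied by at most $1-\zeta/2$ from a node to either child. The number of leaves is therefore at most $1+\delta^{-\alpha}(1+\frac2\zeta\ln\frac1\delta)$. The error is
$$\sum_{\rm leaves}\min\big(P(B),Q(B)\big)\le\sum_{\rm leaves}Z(B)\le\delta^{1-\alpha}=(\delta^{-\alpha})^{-\eta_0}.$$
This gives the rate $t^{-\eta_0+o(1)}$ for every $\eta_0<c_p\rho^2$. ∎

**Remark (short rules).** Any exponent $\eta_1\in(0,\eta)$ can be attained with $O(\log t)$ conditions per rule, with constants depending only on $\rho$ and $\eta_1$. Lemma 2 supplies a fixed $\zeta>0$ and conditions with $b<a^{1+\eta_1}-\zeta$. In step 3, add such conditions until $Q(B)/\tilde P(B)\le(\tau/\zeta)^{\eta_1}$. Each one multiplies this ratio by at most $1-\zeta$, which bounds the length. Each one also has $a>\zeta$ and preserves $Q(B)\le\tilde P(B)^{1+\eta_1}$, so the final rule has $\tilde P(B)\ge\tau$. The proof of (a) then applies.

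## 6. LOWER BOUNDS

All our hard instances come from one construction. Take two laws for a finitely valued variable $X$ whose means differ by more than $2\rho$, and let $\gamma$ be the midpoint of the means. Draw $X_1,\dots,X_n$ independently from one of the two laws.

- For $p=\infty$, require $|X|\le1$, and set $x_i=X_i$ and $w_i=1/n$.
- For $p=2$, require both second moments to be less than $1$, and set $x_i=X_i/\sqrt n$ and $w_i=1/\sqrt n$.

By the law of large numbers, the norm and margin constraints hold with probability tending to $1$. Conditioning on them gives a $\rho$-instance and changes all probabilities by $o(1)$, uniformly, as $n\to\infty$. It therefore suffices to prove bounds for the product laws that do not depend on $n$.

**Lemma 5.** Let $\eta_1>0$. Let $V$ be uniform on $[0,1]^n$, and let $\tilde V$ have independent coordinates with distribution function $u^{1+\eta_1}$. Every union $U$ of $t$ boxes in $[0,1]^n$ satisfies
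$$\Pr(\tilde V\in U)\ge\Pr(V\in U)^{1+\eta_1}\,t^{-\eta_1}.$$

*Proof.* Realize $\tilde V_i=\max(V_i,T_i)$, where the $T_i$ are independent of $V$ and of each other, with distribution function $u^{\eta_1}$. Let $D_j$ be the part of the box $B_j$ outside the earlier boxes.

Suppose $V\in D_j$ and each $T_i$ is below the right endpoint of the $i$-th side of $B_j$. Then $\tilde V\in B_j$. The event concerning the $T_i$ has probability at least $\operatorname{vol}(B_j)^{\eta_1}$. Hence $\Pr(\tilde V\in U)\ge\sum_j\operatorname{vol}(D_j)^{1+\eta_1}$, and convexity finishes the proof. ∎

For non-overlapping rules we must show that two-sided intervals are no more efficient than single thresholds. Put $G(u)=(1-u)h(u)+u\ln u$, so that $G(0)=G(1)=0$ and $G(1-u)=-G(u)$.

**Lemma 6.** For $0\le u<v\le1$,
$$\frac{(\psi(v)-\psi(u))^2}{v-u}\le(v-u)\ln\frac1{v-u}+G(v)-G(u).$$

*Proof.* Put $a=u$, $c=1-v$, $\ell=v-u$ and $I=h(a)-(1-c)\,h\big(\frac a{1-c}\big)$. The chain rule for entropy gives
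$$-a\ln a-\ell\ln\ell-c\ln c=h(a)+h(c)-I.$$
So $I$ is symmetric in $a$ and $c$, and the right side of the lemma equals $ah(a)+ch(c)-I$. Since $\psi(v)=\psi(c)$ and $\psi(a)^2-\ell ah(a)=ac\,h(a)$, the claim is equivalent to
$$ac\,\big(h(a)+h(c)\big)+\ell I\le2\psi(a)\psi(c).\tag{3}$$
Both sides vanish if $ac=0$. Otherwise put
$$\omega=\sqrt{\frac{ac}{(1-a)(1-c)}},\qquad y=\sqrt{\frac{h(c)}{h(a)}}.$$

By concavity, $h(s)/(1-s)$ is increasing. Comparing $s=a$ with $s=a/(1-c)$ gives $I\le c\,h(a)/(1-a)$. Symmetrically, $I\le a\,h(c)/(1-c)$. The geometric mean of these bounds is $\omega y\,h(a)$. Comparing $s=a$ with $s=1-c$ gives $y^2\ge c/(1-a)\ge\omega^2$, and symmetrically $y\le1/\omega$.

Now divide (3) by $(1-a)(1-c)h(a)$. Its right side minus its left side is then at least
$$2\omega y-\omega^2(1+y^2)-(1-\omega^2)\omega y=\omega(y-\omega)(1-\omega y)\ge0.\qquad∎$$

Fix an integer $S\ge2$, and put $z_j=S\big(\psi(\frac jS)-\psi(\frac{j-1}S)\big)$ for $1\le j\le S$. This sequence is nonincreasing and satisfies $z_{S+1-j}=-z_j$. For $|\mu|\,\|z\|_\infty<1$, let $M_\mu$ be the product law on $\{1,\dots,S\}^n$ with marginals $(1+\mu z_j)/S$, and put
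$$\kappa(\mu)=\frac{\mu^2}{2(1-|\mu|\,\|z\|_\infty)}.$$

**Lemma 7.** Fix $S$ and $\mu$, and let $t\to\infty$. From any $t$ disjoint boxes in $\{1,\dots,S\}^n$ one can discard boxes of total $M_0$-mass at most $1/4$ so that the others satisfy
$$M_{\pm\mu}(B)\ge M_0(B)\,t^{-\kappa(\mu)-o(1)}.$$
This holds uniformly in $n$ and in the boxes.

*Proof.* Define $g_j$ from $G$ as $z_j$ was defined from $\psi$. For $F\in\{z,g\}$, let $F(I)$ be the average of $F$ over an interval $I$. For $B=\prod_iI_i$, let $F(B)=\sum_iF(I_i)$. Full sides contribute zero to this sum. Lemma 6 gives
$$\sum_iz(I_i)^2\le\ln\frac1{M_0(B)}+g(B).\tag{4}$$

Let $\Lambda=\ln(8t)$, and discard the boxes with $M_0(B)<e^{-\Lambda}$. Their total mass is at most $1/8$. Each remaining box has at most $S\Lambda$ sides that are not full.

For $|\lambda|\,\|F\|_\infty\le1/2$, consider the product law with marginals $(1+\lambda F_j)/S$. It gives a remaining box the mass
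$$M_0(B)\prod_i\big(1+\lambda F(I_i)\big)\ge M_0(B)\exp\big(\lambda F(B)-\lambda^2\|F\|_\infty^2S\Lambda\big).$$
By disjointness these masses sum to at most $1$. Fix $\zeta>0$ and take small $\lambda$ of either sign. It follows that the remaining boxes with $|F(B)|>\zeta\Lambda$ have total $M_0$-mass $e^{-\Omega(\Lambda)}$. Discard these too, for both choices of $F$.

For every box that is left, (4) and the inequality $\ln(1+s)\ge s-\frac{s^2}{2(1-|s|)}$ give
$$\ln\frac{M_{\pm\mu}(B)}{M_0(B)}\ge-|\mu|\zeta\Lambda-\kappa(\mu)(1+\zeta)\Lambda .$$
Since $\zeta$ is arbitrary, the lemma follows. ∎

An *ordered list* consists of labeled rules, the last being $R^n$. It classifies a point by the first rule that contains it.

**Theorem 2.** Let $p\in\{2,\infty\}$ and $0<\rho\le1/4$.

(a) For every $t$ and $\zeta>0$ there is a $\rho$-instance on which every union $U$ of $t$ rules satisfies
$$Q(U)\ge P(U)^{1+\eta}\,t^{-\eta}-\zeta .$$
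In particular, $E_{\rm ov}(t)\ge\frac34t^{-\eta}$.

(b) Let $c>c_p$. For every sufficiently small $\rho$, and then all sufficiently large $t$,
$$E_{\rm par}(t)\ge t^{-c\rho^2},\qquad E_{\rm dis}(t)\ge t^{-4c\rho^2}.$$

(c) The worst-case error of ordered lists of $t$ rules is at least $t^{-\eta_L}$, where $\eta_L=\ln\frac{1+\rho}{1-\rho}\big/\ln\frac2{1+\rho}$. As $\rho\to0$, $\eta_L\sim2\rho/\ln2$.

*Proof.* (a) Take $\eta_1$ slightly above $\eta$, with $\eta_1<1$ if $p=2$. Let $\phi(u)=u-u^{1+\eta_1}$, so that $N_p(\phi)>2\rho$. In Lemma 5, each $\tilde V_i$ has density $1-\phi'$. We take the laws of $X(V_i)$ and $X(\tilde V_i)$ for a nonincreasing function $X$.

For $p=\infty$, let $X$ equal $1$ up to the maximizer of $\phi$ and $-1$ afterwards. The means differ by $2\max\phi>2\rho$.

For $p=2$, start with $X=\phi'/N_2(\phi)$. The means are $0$ and $-N_2(\phi)$. The second moments are $1$ and $1-N_2(\phi)^{-2}\int(\phi')^3$, where
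$$\int_0^1(\phi')^3=\frac{2\eta_1^3(1-\eta_1)}{(1+2\eta_1)(1+3\eta_1)}\ge0.$$
Shrink $X$ slightly and round it to a fine monotone step function. The requirements of the construction are then met.

Since $X$ is monotone, the preimage of a box is a box. Lemma 5 gives the claim once $\eta_1$ is close to $\eta$ and $n$ is large. The last assertion follows from $1-u+u^{1+\eta}\ge1-u+u^2\ge3/4$.

(b) Let $\sigma^2=\frac1S\sum_jz_j^2$. For $p=\infty$ take $S=2$, so that $\sigma=N_\infty(\psi)$ and $z_j/\sigma=\pm1$. For $p=2$, the $z_j$ are cell averages of $\psi'$, so $\sigma\to N_2(\psi)$ as $S\to\infty$. In both cases we can fix $S$ with $1/(2\sigma^2)<c$.

Under the marginal of $M_\mu$, the variable $X=z_j/\sigma$ has mean $\mu\sigma$. By antisymmetry its second moment is $1$. For $p=2$ we shrink it slightly. If $\rho$ is small, we can choose $\mu$ slightly above $\rho/\sigma$ with $\kappa(\mu)<c\rho^2$ and $\kappa(2\mu)<4c\rho^2$.

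For partitions, use the laws $M_\mu$ and $M_{-\mu}$. By Lemma 7 the error is at least
$$\sum_B\min\big(M_\mu(B),M_{-\mu}(B)\big)\ge\tfrac34\,t^{-\kappa(\mu)-o(1)}.$$
For disjoint rules, use $M_0$ and $M_{-2\mu}$. If $M_0(U)<1/2$, the error exceeds $1/2$. Otherwise Lemma 7 gives $M_{-2\mu}(U)\ge\frac14t^{-\kappa(2\mu)-o(1)}$.

(c) We use a random restriction argument of the kind applied to lists by Rossman [16]. Let $a$ be slightly above $(1+\rho)/2$, and define $\nu$ by $a^\nu=(1-a)/a$. Let $X=\pm1$, shrunk slightly if $p=2$, be positive with probability $a$ under one law and $1-a$ under the other. After deleting empty rules, rule $j$ prescribes the signs of some $k_j$ coordinates.

Couple the two laws as follows. Each coordinate is fixed to each sign with probability $1-a$, and is otherwise free. Free coordinates are positive in the first sample and negative in the second. Call a rule *alive* if no fixed coordinate contradicts it, and let $r_j\le a^{k_j}$ be the probability that $j$ is the first live rule.

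Fixing more coordinates cannot revive an earlier rule. So with probability at least $r_j(\frac{1-a}a)^{k_j}\ge r_j^{1+\nu}$, rule $j$ is the first live rule and all its coordinates are fixed. Both samples then get the same label, so one is misclassified. The error is at least $\sum_jr_j^{1+\nu}\ge t^{-\nu}$. Now let $a$ decrease to $(1+\rho)/2$. ∎

## 7. RULE EXTRACTION FROM NONLINEAR CLASSIFIERS

In this section the data lie in the Euclidean unit ball. The classifier $f$ satisfies $f\ge\gamma+\rho$ on the support of $P$ and $f\le\gamma-\rho$ on the support of $Q$. We consider two families.

*Kernel machines.* Let $K(x,y)=\sum_{d\ge0}a_d(x^Ty)^d$, where $a_d\ge0$, $\sum_da_d=1$ and
$$D=1+\Big(\sum_da_dd^4\Big)^{1/2}<\infty .$$
A function of kernel norm at most $1$ has the form $f(x)=\sum_d\sqrt{a_d}\,\langle W_d,x^{\otimes d}\rangle$, where the Frobenius norms satisfy $\sum_d\|W_d\|^2\le1$. Polynomial kernels of degree $d$ have $D\le1+d^2$. On the unit sphere, the Gaussian kernel $e^{-\lambda\|x-y\|^2/2}$ has $a_d=e^{-\lambda}\lambda^d/d!$ and $D=O(1+\lambda^2)$.

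*Neural networks.* Let $\mathcal N_0=\{w^Tx:\|w\|_2\le1/2\}$. Let $\mathcal N_{k+1}$ consist of the finite sums $\sum_jv_j\varphi_j(f_j)$ with $f_j\in\mathcal N_k$ and $\sum_j|v_j|\le1$, where each $\varphi_j:[-1,1]\to[-1,1]$ is nondecreasing and 1-Lipschitz. ReLU and sigmoid networks with $k$ hidden layers take this form after rescaling by their layer norms. Biases are absorbed into the $\varphi_j$ and $\gamma$.

A *priced cover* is a countable family of boxes with prices $c(B)\ge0$ such that $\sum_Be^{-c(B)}\le1$. A point pays the lowest price of a box containing it, or zero if it is uncovered. For a random priced cover, $\pi(x)$ denotes the probability that $x$ is covered. The cover has *cost* $H\ge1$ if every point of the ball pays at most $H$ in expectation.

The next lemma applies the AND–OR amplification of [15] to priced covers.

**Lemma 8.** Take a random priced cover of cost $H$, and let $\theta\ge0$, $0<\delta\le1$ and $0<\varepsilon\le1/2$. There is a random union of $(1/\varepsilon)^{O(H/\delta)}$ boxes that contains each $x$ with $\pi(x)\ge\theta+\delta$ with probability at least $1-\varepsilon$, and each $x$ with $\pi(x)\le\theta$ with probability at most $\varepsilon$.

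*Proof.* If $\theta+\delta>1$, take the empty union. Otherwise, with probability $1/2$ replace the cover by the single box $R^n$ at price zero. Points of the first kind are now covered with probability at least $a=(1+\theta+\delta)/2\ge1/2$. Points of the second kind are covered with probability at most $a-\delta/2\le ae^{-\delta/2}$. Given that it is covered, a point pays at most $H$ in expectation.

Put $L=\ln(1/\varepsilon)$ and $k=\lceil6L/\delta\rceil$. Take $k$ independent copies, and form all intersections of one box from each copy with total price at most $2kH$. There are at most $e^{2kH}$ of them. By Markov's inequality, they cover a point of the first kind with probability at least $a^k/2$. They cover a point of the second kind with probability at most $a^ke^{-3L}$.

Take the union of $\lceil2La^{-k}\rceil$ independent repetitions. The two failure probabilities are at most $e^{-L}$ and $(2L+1)e^{-3L}\le e^{-L}$. The number of boxes is $e^{O(kH)}$. ∎

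We will sample coordinates by squared weights, as in [4], and use the following theorem of Huber [10, Theorem 1]. Given $C>1$ and $\xi\in(0,1)$, there is an algorithm that turns independent coins of unknown bias $s\le(1-\xi)/C$ into one coin of bias exactly $Cs$. It uses at most $9.5\,C/\xi$ coins in expectation.

**Lemma 9.** If $f$ has kernel norm at most $1$, there is a random priced cover of cost $O(D)$ with $\pi=\frac12+\frac14f$.

*Proof.* Consider randomized procedures that access $x$ through queries. A query partitions one coordinate axis into intervals, assigns them positive weights summing to $1$, and learns which interval contains that coordinate. An answer of weight $\omega$ costs $\ln(1/\omega)$. Once the random seed is fixed, each accepting sequence of answers defines a box. By Kraft's inequality these boxes, priced by total cost, form a priced cover. So it suffices to give a procedure that accepts with probability $\frac12+\frac14f(x)$ at expected cost $O(D)$.

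*Rescaling probabilities.* Suppose a procedure of expected cost $H$ returns a symbol $j$ with probability $r_j$ and otherwise fails. Suppose also that $C\sum_jr_j\le1-\xi$. For $C>1$, feed its successes and failures to Huber's algorithm. If the resulting coin is heads, rerun the procedure until it succeeds. This returns $j$ with probability $Cr_j$. By Wald's identity, the expected cost is at most $(9.5\,C/\xi+C)H$. For $C\le1$, run the procedure once and keep the result with probability $C$.

*Sampling a coordinate.* Let $\sigma$ be a nonnegative Euclidean unit vector. Put $J_0=[0,1]$ and $J_l=[2^{l-1},2^l]$ for $l\ge1$. At level $l$, draw $i$ with probability $\sigma_i^2$, and draw $\theta$ uniformly from $J_l$. Compare $x_i$ with $\pm\theta\sigma_i$, giving each outer interval the weight $4^{-l-1}$. Return $i$ and the sign of $x_i$ if $|x_i|>\theta\sigma_i$, and fail otherwise.

Since $\|x\|_2\le1$, the success probability is at most $4^{1-l}$. The expected cost is therefore $O((l+1)4^{-l})$. Rescale level $l$ by $C=2^{l+1}|J_l|/8$, which is allowed with $\xi=1/2$, and choose level $l$ with probability $2^{-l-1}$. The index $i$ is then returned with probability
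$$\frac{\sigma_i^2}8\int_0^\infty\mathbf 1\{|x_i|>\theta\sigma_i\}\,d\theta=\frac{\sigma_i|x_i|}8,$$
at expected cost $\sum_l2^{-l}O(l+1)=O(1)$. As $\sum_i\sigma_i|x_i|\le1$, we may rescale again by $8(1-\xi)$. This returns $i$ with probability $(1-\xi)\sigma_i|x_i|$ at expected cost $O(1/\xi)$.

*Sampling a monomial.* Let $W\ne0$ be a tensor of order $d\ge1$, and set $\xi=1/(2d)$. Sample $i_1,\dots,i_d$ in turn. At step $j$, use the ratios of slice norms
$$\sigma_i=\|W_{i_1\dots i_{j-1}i}\|\big/\|W_{i_1\dots i_{j-1}}\|.$$
Let $Y$ be the sign of $W_{i_1\dots i_d}x_{i_1}\cdots x_{i_d}$, or $0$ if a step fails. The norms telescope, so
$$EY=(1-\xi)^d\,\langle W,x^{\otimes d}\rangle/\|W\|.$$
Since $(1-\xi)^d\ge1/2$, replacing $Y$ by $0$ with a suitable probability makes this factor exactly $1/2$. The expected cost is $O(d^2)$. For $d=0$ no query is needed.

Finally, choose $W=W_d$ with probability $\sqrt{a_d}\,\|W_d\|$, and set $Y=0$ with the remaining probability. Then $EY=f(x)/2$. By Cauchy–Schwarz these probabilities sum to at most $1$, and the expected cost is $O(D)$. Accept with probability $(1+Y)/2$. ∎

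**Lemma 10.** Let $r\ge1$ be an integer and $\xi=2^{-r}$. Every $f\in\mathcal N_k$ has a random priced cover of cost $C(Cr^2)^k$ with $|\pi-\frac{1+f}2|\le2k\xi$, where $C$ is an absolute constant.

*Proof.* The case $k=0$ is Lemma 9 for the linear kernel. A sum $\sum_jv_j\varphi_j(f_j)$ is handled by choosing the unit $\operatorname{sign}(v_j)\varphi_j(f_j)$ with probability $|v_j|$, and the zero function otherwise. A negated unit is again a unit, with input $-f_j$ and activation $s\mapsto-\varphi_j(-s)$. It therefore suffices to pass from a cover for $f$, with cost $H$ and covering probability $\pi$, to a cover for $\varphi(f)$.

The function $\Phi(y)=\frac12(1+\varphi(2y-1))$ is nondecreasing and 1-Lipschitz on $[0,1]$. So $\Phi(y)=\Pr(\theta\le y)$ for a variable $\theta$ with density at most $1$ on $[0,1]$ and possible atoms at $\pm\infty$. Draw $\theta$. If $\theta=-\infty$, use $R^n$ at price zero. If $\theta=+\infty$, use the empty cover.

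Otherwise apply Lemma 8 with this $\theta$, with $\varepsilon=\xi^2$, and with $\delta=2^{-j}$ for each $j=1,\dots,r$. Combine all the resulting boxes. Give those of scale $j$ a common price $b_j=O(Hr2^j)$, increasing in $j$ and large enough that each scale contributes at most $1/r$ to $\sum e^{-c(B)}$.

If $\theta\ge\pi(x)$, then $x$ is covered with probability at most $r\xi^2\le\xi$. If $\theta\le\pi(x)-\xi$, it is covered with probability at least $1-\xi^2$. The remaining values of $\theta$ have probability at most $\xi$. The new covering probability is thus within $2\xi$ of $\Phi(\pi(x))$. As $\Phi$ is 1-Lipschitz, the approximation error grows by at most $2\xi$.

The event $\pi(x)-\theta\in[2^{-j},2^{1-j}]$ has probability at most $2^{-j}$. On this event $x$ pays at most $b_j$, except with probability $\xi^2$. The event that $\pi(x)-\theta<\xi$ and $x$ is covered has probability at most $2\xi$. The new cost is therefore at most $\sum_j2^{-j}b_j+3\xi b_r=O(Hr^2)$. ∎

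**Theorem 3.** Let the data lie in the Euclidean unit ball, let $f$ have margin $\rho\le1/4$ on them, and let $0<\varepsilon\le1/2$. For an absolute constant $C$, there is a set of overlapping rules with error at most $2\varepsilon$ and size at most

(a) $(1/\varepsilon)^{CD/\rho}$, if $f$ has norm at most $1$ for a kernel as above;

(b) $(1/\varepsilon)^{(C\ln^2(k/\rho))^k/\rho}$, if $f\in\mathcal N_k$ with $k\ge1$.

*Proof.* Use Lemma 9 in case (a), and Lemma 10 with $r=\lceil\log_2(8k/\rho)\rceil$ in case (b). In both cases the values of $\pi$ on the two classes are separated by at least $\rho/2$. Lemma 8 gives a random union of the stated size with expected error at most $2\varepsilon$. Some outcome does at least as well. ∎

These families contain the linear functions $\sqrt{a_1}\,w^Tx$ and $\frac12w^Tx$, respectively, for $\|w\|_2\le1$. By Theorem 2, the order $1/\rho$ in (a) is thus optimal as $\rho\to0$ for every fixed kernel with $a_1>0$. Likewise (b) is optimal at fixed depth up to its logarithmic factors. In both settings disjoint rules require size $(1/\varepsilon)^{\Omega(1/\rho^2)}$ for small $\varepsilon$. These lower bounds also hold on the sphere, where our instances for $p=\infty$ lie after division by $\sqrt n$.

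## 8. NUMERICAL VALUES

Table 1 evaluates the exponents of Theorem 1; we report no experiments. The overlapping exponents are optimal at each listed margin. The tree exponents are guaranteed at each margin and are optimal asymptotically as $\rho\to0$.

**Table 1: Convergence exponents, valid in every dimension.**

| $\rho$ | Overlapping, $p=2$ | Tree, $p=2$ | Overlapping, $p=\infty$ | Tree, $p=\infty$ |
|---|---|---|---|---|
| 0.25 | 0.809 | 0.031 | 1 | 0.045 |
| 0.10 | 0.244 | 0.0049 | 0.313 | 0.0072 |
| 0.01 | 0.0204 | 0.000049 | 0.0276 | 0.000072 |

The guarantee of [6] concerns volume, needs no margin and allows no false positives. Its exponent is about $0.009$ for $n=6$ and below $10^{-8}$ for $n=20$.

## 9. CONCLUSION & FUTURE DIRECTIONS

For linear classifiers with margin $\rho\le1/4$, we have found the exact worst-case exponent of extraction by overlapping rules, and shown that adding one condition at a time attains it. Overlap changes the order of the exponent from $\rho^2$ to $\rho$. The same advantage holds for the kernel machines of Section 7 and, up to logarithms, for its networks.

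Several gaps remain. For the total error of overlapping rules, our bounds differ by a factor $O(\ln^2t)$. For partitions we know the optimal exponent only to leading order in $\rho$. For disjoint rules describing one class, and for ordered lists, we know it only within a constant factor. Finally, Theorem 3 is randomized and does not bound the lengths of its rules. A greedy algorithm with the same guarantee would be useful.
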